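\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{claim}{Claim}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\WW}{\mathcal W}
\newcommand{\YY}{\mathcal Y}
\newcommand{\ii}{\mathrm i}
\newcommand{\Jred}{J_{\rm red}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[Universality of relaxation]{Universality of relaxation for optimal control problems with a cost on the contact force}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Admissible relaxation, unilateral constraint, contact force, nonlocal functional, noncomputable value, linear complementarity system.}
\subjclass[2020]{Primary 49J45; Secondary 34A60, 03D78}

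\begin{abstract}
We study finite horizon control problems for Lipschitz systems with a convex unilateral constraint, finitely many control values and a continuous running cost which may depend on the velocity. We determine all functionals obtained by eliminating part of the control, and all continuous functionals obtained by relaxing these. The only restriction on the latter is that changing a curve on a final time interval changes the value by at most a constant times the length of that interval. Up to an affine normalization, one problem produces all of them as its initial state runs along a curve. It has switched linear dynamics, and its running cost is the squared contact force plus a function of the control. For some rational initial states its infimum is not computable, so that no algorithm produces lower bounds converging to it. The same phenomena occur for a linear complementarity system with unique trajectories and a linear terminal cost.
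\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the optimal control problem
\begin{equation}\label{eq1}
\left\{\begin{array}{l}
\displaystyle J(x,u)=\int_0^1L(t,x(t),x'(t),u(t))\,dt\rightarrow\inf=m,\\[2mm]
-x'(t)\in N_K(x(t))+f(x(t),u(t))\ \mbox{for almost all}\ t\in T=[0,1],\\[1mm]
x(0)=x_0,\quad u(t)\in U.
\end{array}\right\}
\end{equation}
Here $N_K$ is the normal cone to a closed convex set $K\subseteq\RR^N$, the set $U$ is finite, $f$ is Lipschitz and $L$ is continuous. There are no endpoint constraints, and every control generates exactly one state. The vector $\xi=-x'-f(x,u)$ is the force which the system exerts on the constraint. Through $x'$, the cost can charge for this contact force.

Since $U$ is not convex, minimizing sequences may oscillate and the problem has to be relaxed. Papageorgiou, R\u adulescu \& Repov\v s \cite{PRR} call a relaxation ``admissible'' if the original states form a dense subset of the relaxed ones and the relaxed problem attains the value $m$. For costs independent of $x'$, they prove that both convexification and Young measures give admissible relaxations, even with a general maximal monotone map in place of $N_K$. Related results for sweeping processes are due to Edmond \& Thibault \cite{ET}. In the absence of a unilateral constraint, velocity-dependent costs are covered by theorems of Bogolyubov type; see Buttazzo \cite{Bu} and De Blasi, Pianigiani \& Tolstonogov \cite{DPT}. In its presence they are treated by Cao \& Mordukhovich \cite{CM}, Colombo, Henrion, Hoang \& Mordukhovich \cite{CHHM} and Cao, Mordukhovich, Nguyen \& Phung \cite{CMNP}, who convexify the cost on the way to optimality conditions.

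In all these works the relaxed cost is again an integral functional. This suggests looking for the correct relaxed integrand of \eqref{eq1}, or at least for some effective relaxation method. We show that in general neither exists, and we determine what happens instead.

As in the reduction method, we eliminate control variables. We write $u=(w,v)\in W\times V$ with $W\subseteq\QQ^d$ and minimize over $v$. This gives the ``reduced cost'' $\Jred(w)$. Its lower semicontinuous envelope for the uniform convergence of the curves $y(t)=\int_0^tw$ is the ``relaxed cost'' $J_r(y)$. Both satisfy an evident ``tail condition'': changing the argument on $[\tau,1]$ changes the value by $O(1-\tau)$. Our results are as follows.
\begin{itemize}
\item[(a)] The reduced costs are exactly the functionals which satisfy the tail condition and are upper semicontinuous in $L^1$. A continuous functional of $y$ is a relaxed cost if and only if it satisfies the tail condition. In particular, every Lipschitz functional of the curve $y$, however nonlocal, is a relaxed cost (Theorem \ref{thchar}).
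\item[(b)] For each $W$, one problem gives all of these, up to an affine change of the cost, when a single real parameter in $x_0$ is varied. Its dynamics satisfy the hypotheses of \cite{PRR}, and its running cost is $|\xi|^2$ plus a function of $u$. The nonlocality is not produced by the elimination of $v$: the envelope of $J$ as a functional of the full state equals $J_r(y)$ along curves whose components other than $y$ are fixed (Theorem \ref{thuniv}).
\item[(c)] For rational parameters, the values of this problem lying in $[0,1]$ are exactly the numbers which an algorithm can approximate from above. Some of them cannot be approximated from below (Theorem \ref{thval}). So the convergent hierarchies of lower bounds known for polynomial and switched systems (Lasserre, Henrion, Prieur \& Tr\'elat \cite{LHPT}, Claeys, Daafouz \& Henrion \cite{CDH}) have no counterpart for the class \eqref{eq1}.
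\item[(d)] The same functionals and values occur with a linear terminal cost, if the normal cone is replaced by a linear complementarity relation for which trajectories are still unique (Theorem \ref{thlcs}).
\end{itemize}

The set $K$ in (b) is defined by three linear inequalities and one convex quadratic inequality. Nothing is claimed about \eqref{eq1} for polyhedral or smooth $K$. The dimension $N$ is large, and we do not estimate it.

The mechanism is the following. The controller chooses a small scale $\rho$ and receives a credit equal to a high power of $\rho$. At this scale, the areas of small loops represent integers, and a Diophantine equation checks that $w$ follows a plan from a list stored in $x_0$. Errors are paid out of the credit. While some credit is left, it keeps open a thin gap in the constraint, inside which the system can vibrate without touching the sides. All of this disappears from the state as $\rho\rightarrow0$, but it changes the contact force by an amount of order one.

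Several ingredients have precedents. Periodic motions were used to bring Diophantine equations into analysis by Richardson \cite{Ri}, and into switched linear systems by Ouaknine, Pouly, Sousa-Pinto \& Worrell \cite{OPSW}; see Bondar \& Pechen \cite{BP} for discrete quantum control. These results use unbounded variables or unbounded time. Brihaye et al.\ \cite{Bri} fit computations into bounded time by shrinking them, in hybrid automata with exact guards. Storing information in the digits of a real number is a device used by Siegelmann \& Sontag \cite{SS} and in the universal differential equation of Bournez \& Pouly \cite{BoP}, which approximates arbitrary continuous functions of one variable. We also use Carleman's linearization by monomials \cite{Ca}. None of these works concerns relaxed functionals.

\section{Mathematical background and hypotheses}

For a closed convex set $K\subseteq\RR^N$ and $x\in K$, we put
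$$N_K(x)=\{\xi\in\RR^N:(\xi,z-x)\leq0\ \mbox{for all}\ z\in K\},$$
and $N_K(x)=\emptyset$ for $x\notin K$. The Lebesgue measure of $C\subseteq T$ is written $|C|$, and $\NN=\{1,2,\dots\}$. We use the following standard result.

\begin{theorem}[Moreau \cite{Mo}, Edmond \& Thibault \cite{ET}]\label{thex}
Let $K(t)\subseteq\RR^N$ be nonempty, closed, convex and Lipschitz in $t\in T$ for the Hausdorff metric. Let $g(t,x)$ be measurable in $t$ and uniformly Lipschitz in $x$, with $g(\cdot,0)$ bounded. Then for every $x_0\in K(0)$, the inclusion $-x'\in N_{K(t)}(x)+g(t,x)$ has exactly one absolutely continuous solution with $x(0)=x_0$, and this solution is Lipschitz.
\end{theorem}

Our conditions on the data of \eqref{eq1} are these.

\smallskip
$H(K)$: $K\subseteq\RR^N$ is closed and convex, and $x_0\in K$.

$H(U)$: $U=W\times V$, where $W\subseteq\QQ^d$ and $V$ are nonempty finite sets.

$H(f)$: for every $u\in U$, the map $f(\cdot,u):\RR^N\rightarrow\RR^N$ is Lipschitz.

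$H(L)$: for every $u\in U$, the function $L(\cdot,\cdot,\cdot,u):T\times\RR^N\times\RR^N\rightarrow\RR$ is continuous.

\smallskip
The set $W$ is fixed throughout the paper. By Theorem \ref{thex}, a measurable control $u=(w,v)$ determines the state, so we also write $J(w,v)$ for its cost. Let $\WW$ be the space of measurable maps $w:T\rightarrow W$, with the metric $\delta(w,\tilde w)=|\{w\neq\tilde w\}|$, which is equivalent to the $L^1$-metric. Put $y_w(t)=\int_0^tw(s)\,ds$. The closure of $\{y_w:w\in\WW\}$ in $C(T,\RR^d)$ is the compact set
$$\YY=\{y\in W^{1,\infty}(T,\RR^d):y(0)=0,\ y'(t)\in{\rm conv}\,W\ \mbox{a.e.}\}$$
(see \cite[Proposition 3.5]{PRR}). The reduced and relaxed costs are
$$\Jred(w)=\inf_vJ(w,v),\qquad J_r(y)=\inf\Big\{\liminf_{n\rightarrow\infty}\Jred(w_n):y_{w_n}\rightarrow y\ \mbox{uniformly}\Big\}.$$
Thus $\min_{\YY}J_r=m$, and the minimizers of $J_r$ are the limits of $y_{w_n}$ along minimizing sequences of \eqref{eq1}.

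\begin{remark}
Uniform convergence of $y_{w_n}$ is convergence of $w_n$ in the weak norm $\|w\|_w=\|y_w\|_\infty$ of \cite{PRR}. If the points of $W$ are affinely independent, then taking barycenters identifies the Young measures on $T\times W$, with the narrow topology, with $\YY$. So the definition covers the convergences used in both methods of \cite{PRR}.
\end{remark}

Let $M>0$. A functional $G$ on $\WW$ satisfies the ``tail condition'' $(T_M)$ if
$$|G(w)-G(\tilde w)|\leq M(1-\tau)\quad\mbox{whenever $\tau\in T$ and $w=\tilde w$ a.e. on $[0,\tau]$}.$$
The same definition applies to functionals on $\YY$. The choice $\tau=0$ gives $\sup G-\inf G\leq M$.

\begin{prop}\label{propnec}
Under $H(K),H(U),H(f),H(L)$, the cost $J$ is continuous for convergence of the controls in measure, $\Jred$ is upper semicontinuous on $\WW$, and both $\Jred$ and $J_r$ satisfy $(T_M)$ for some $M$.
\end{prop}

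\begin{proof}
Let $\xi=-x'-f(x,u)$. For almost all $t$, the function $s\mapsto(\xi(t),x(s))$ has a maximum at $s=t$, and hence $(\xi(t),x'(t))=0$. Consequently
\begin{equation}\label{eq2}
|x'|^2=-(f(x,u),x'),\qquad|\xi|^2=|f(x,u)|^2+(f(x,u),x')\quad\mbox{a.e.}
\end{equation}
In particular $|x'|,|\xi|\leq|f(x,u)|$. By Gronwall's inequality, $x$ and $x'$ are bounded independently of $u$.

Let $u_n\rightarrow u$ in measure. The monotonicity of $N_K$ and Gronwall's inequality give $x_n\rightarrow x$ uniformly. Then $f(x_n,u_n)\rightarrow f(x,u)$ strongly and $x_n'\rightarrow x'$ weakly in $L^2$. By \eqref{eq2}, $\|x_n'\|_2\rightarrow\|x'\|_2$, so $x_n'\rightarrow x'$ strongly and the costs converge. Being an infimum of continuous functions, $\Jred$ is upper semicontinuous.

Choose $M$ so that $|L|\leq M/2$ along all trajectories. If $w=\tilde w$ on $[0,\tau]$, then for each $v$ the two states agree on $[0,\tau]$. This gives $(T_M)$ for $\Jred$. Finally, let $y=\tilde y$ on $[0,\tau]$ and $y_{w_n}\rightarrow y$. We can modify $w_n$ on $(\tau,1]$ so that the new curves converge to $\tilde y$. Hence $J_r(\tilde y)\leq J_r(y)+M(1-\tau)$.
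\end{proof}

We also need a few notions of computability. A set of finite objects is ``computably enumerable'' (c.e.\ for short) if an algorithm lists its elements. A real number $m$ is ``upper semicomputable'' if $\{q\in\QQ:q>m\}$ is c.e., and ``computable'' if an algorithm approximates it to any prescribed accuracy. If $S\subseteq\NN$ is the halting set, then $1-\sum_{j\in S}4^{-j}$ has the first property but not the second.

\begin{theorem}[Davis, Putnam, Robinson and Matiyasevich; see \cite{Ma}]\label{thdprm}
For every c.e.\ set $\mathcal R\subseteq\ZZ^n$ there is a polynomial $P$ with integer coefficients, in $n+n'$ variables for some $n'$, such that $b\in\mathcal R$ if and only if $P(b,X)=0$ for some $X\in\ZZ^{n'}$.
\end{theorem}

\section{An auxiliary control system}

In this section we build a polynomial control system, without constraints, which can check that $w$ follows a plan from a given list.

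The elements of $W\times\{0,2\}$ are called ``letters'', and we identify them with the integers $1,\dots,2\,{\rm card}\,W$. A ``plan'' $\Pi$ consists of an integer $n\in\NN$, a rational tolerance $\epsilon\in(0,1/2]$ and a function
$$(w_\Pi,c_\Pi):[0,1)\rightarrow W\times\{0,2\}$$
which is constant on each interval $[i/n,(i+1)/n)$. It prescribes a control $w_\Pi$ and a price $c_\Pi$.

Let $E_j$ be the set of plans listed by the $j$th algorithm, in a standard numbering. For $S\subseteq\NN$, put
$$E_S=\bigcup_{j\in S}E_j,\qquad\theta_S=\sum_{j\in S}4^{-j}\in[0,1/3].$$
Since singletons are c.e., \emph{every} set of plans has the form $E_S$. By looking at the first digit in which two such sums differ, we see that
\begin{equation}\label{eq3}
|\theta_S-\theta_F|<\tfrac23\,4^{-j}\ \mbox{and}\ j\in F\quad\Rightarrow\quad j\in S.
\end{equation}

Let $(j_k,\Pi_k)_{k\geq2}$ be a computable enumeration of all pairs $(j,\Pi)$ with $\Pi\in E_j$. Let $n_k,\epsilon_k$ be the parameters of $\Pi_k$, and set
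$$Q_k=10^6\,4^{j_k}n_k\lceil1/\epsilon_k\rceil.$$
Let $\mathcal R$ be the set of all $(\sigma,k,b_0,b_1,b_2,b_3)\in\ZZ^6$ such that
\begin{itemize}
\item[(i)] $k\geq2$ and $b_0=Q_k^2$;
\item[(ii)] $0\leq b_1<b_0$, and $\sigma$ is the letter of $\Pi_k$ at time $b_1/b_0$;
\item[(iii)] $0\leq b_2\leq\epsilon_kb_0$;
\item[(iv)] $|b_3-b_0\theta_F|<2$ for some finite set $F\subseteq\NN$ containing $j_k$.
\end{itemize}
This set is c.e.\ and does not depend on $S$. By Theorem \ref{thdprm}, there is an integer polynomial $P(\sigma,X_1,\dots,X_\nu)$ such that $(\sigma,X_1,\dots,X_5)\in\mathcal R$ exactly when $P$ vanishes for some integers $X_6,\dots,X_\nu$. Let $D$ be its degree.

The state variables of the auxiliary system are
\begin{equation}\label{eq4}
t,\ \theta,\ r,\ \mu,\quad p_i,\ q_i,\ a_i\quad(0\leq i\leq\nu).
\end{equation}
All start at $0$, except for the constant $\theta\in[0,1/3]$. We always have $t'=1$, $\theta'=0$ and $a_i'=p_iq_i'$. At each time, one of the following finitely many actions is taken:
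\begin{itemize}
\item ``growth'', in which $r'=1/2$;
\item a ``move'', in which one of the variables $p_i,q_i$ has derivative $1$ or $-1$;
\item ``waiting'';
\item a ``test'' with price $0$ or $2$.
\end{itemize}
The derivatives of $r,p_i,q_i$ are zero unless specified above. We set $\mu'=0$ in a test and $\mu'=1$ otherwise. The running price $\ell$ is the chosen price in a test, and $\ell=3$ otherwise. A measurable choice of actions is called a ``schedule''. All the variables \eqref{eq4} stay in $[-1,1]$, we have $0\leq r\leq1/2$, and $t-2r$ is the time spent outside growth.

We define two nonnegative penalties. In a test, let $\sigma$ be the letter $(w,\ell)$, and write $Y_i=a_i/r^2$. The first penalty is
$$H=\left\{\begin{array}{ll}
t-2r&\mbox{in growth},\\
q_i^2(r-q_i)^2&\mbox{when $p_i$ moves},\\
p_i^2(r-p_i)^2&\mbox{when $q_i$ moves},\\
0&\mbox{in waiting},
\end{array}\right.$$
and, in a test,
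$$H=\sum_{i=0}^\nu p_i^2+\big(r^{2D}P(\sigma,Y_1,\dots,Y_\nu)\big)^2+\big(r^6[Y_1-r(Y_1Y_0^2+1)]\big)^2.$$
The second penalty $R$ vanishes outside tests, and in a test
$$R=10^{-5}r^\kappa\big[(Y_2t-Y_3)^2+(Y_2\mu-Y_4)^2+(Y_2\theta-Y_5)^2\big].$$
Here $\kappa=5\beta$, and $\beta$ is a large integer, fixed in Proposition \ref{propsound}. The denominators cancel. So for each action and each value of $w$, both penalties are polynomials in the variables \eqref{eq4} with rational coefficients, and this defines them also for $r=0$.

Finally, we introduce the ``balance'' $B$ and the set of times at which it is exhausted:
$$B(t)=r(t)^\kappa-\int_0^t(H+R)\,ds,\qquad Z(B)=\Big\{t\in T:B(t)=\min_{[0,t]}B\Big\}.$$

The next proposition is the main step. It says that as long as the balance is not exhausted, nearly all tests agree with one plan from the list.

\begin{prop}\label{propsound}
There is $\beta$, depending only on $P$ and $W$, with the following property. Let $\theta=\theta_S$, let $w\in\WW$ and the schedule be arbitrary, and let $\tau\in T\setminus Z(B)$. Denote by $C$ the set of test times in $[0,\tau]$. If $|C|>1/2$, then there are a plan $\Pi\in E_S$, with tolerance $\epsilon$, and a time $\tau_1\leq\tau$ such that
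\begin{itemize}
\item[(a)] $(w,\ell)=(w_\Pi,c_\Pi)$ on $[0,\tau_1]$, outside a set of measure at most $3\epsilon$;
\item[(b)] $|C\cap(\tau_1,\tau]|\leq\epsilon$.
\end{itemize}
\end{prop}

\begin{proof}
Put $\rho=r(\tau)$ and $\eta=\rho^\beta$. The balance can increase only in growth, so $0<\rho\leq1/2$. The letter $c$ denotes constants depending only on $P$ and $W$. For fixed $c$ and $e$, the quantity $c\kappa\rho^{\beta-e}$ tends to zero as $\beta\rightarrow\infty$, uniformly for $\rho\leq1/2$. We use this finitely many times, and this determines $\beta$. Let $\Gamma$ be the set of growth times in $[0,\tau]$.

\begin{claim}\label{cl1}
We have
$$\int_0^\tau H\,dt\leq\eta^4,\qquad\int_0^\tau R\,dt\leq2\rho^\kappa,\qquad\int_{[0,\tau]\setminus\Gamma}(\rho-r)\,dt\leq\eta^4.$$
\end{claim}

Let $\tau_0<\tau$ be the last minimum point of $B$ on $[0,\tau]$. Since $B(\tau)>B(\tau_0)$,
$$\int_{\tau_0}^\tau(H+R)\,dt\leq\rho^\kappa.$$
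Every right neighbourhood of $\tau_0$ contains a set of positive measure on which $B'>0$. Almost everywhere on this set the action is growth and $t-2r<\kappa r^{\kappa-1}$. By continuity, $\tau_0-2r(\tau_0)\leq\kappa\rho^{\kappa-1}$.

So $H\leq\kappa\rho^{\kappa-1}$ on $[0,\tau_0]\cap\Gamma$. The set $[0,\tau_0]\setminus\Gamma$ has measure at most $\kappa\rho^{\kappa-1}$, and there $H\leq c$ and $R\leq\rho^{\kappa-4}$. Therefore
$$\int_0^\tau H\,dt\leq c\kappa\rho^{\kappa-1}\leq\eta^4,\qquad\int_0^\tau R\,dt\leq\rho^\kappa+\kappa\rho^{2\kappa-5}\leq2\rho^\kappa.$$
Since $\rho-r(t)=\frac12|\Gamma\cap[t,\tau]|$, Fubini's theorem gives
$$\int_{[0,\tau]\setminus\Gamma}(\rho-r)\,dt=\frac12\int_\Gamma(t-2r)\,dt\leq\eta^4,$$
and Claim \ref{cl1} follows.

\smallskip
Let $C_1=\{t\in C:H(t)\leq\eta^2,\ \rho-r(t)\leq\eta\}$. By Chebyshev's inequality,
\begin{equation}\label{eq5}
|C\setminus C_1|\leq\eta^2+\eta^3\leq\rho.
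\end{equation}
In particular $C_1\neq\emptyset$. On $C_1$ we have $r\geq\rho/2$ and
\begin{equation}\label{eq6}
r^\kappa\geq\rho^\kappa(1-\kappa\rho^{\beta-1})\geq\rho^\kappa/2.
\end{equation}

\begin{claim}\label{cl2}
For $t\in C_1$ and $0\leq i\leq\nu$, there is an integer $I_i(t)$ such that $|Y_i(t)-I_i(t)|\leq c\eta\rho^{-3}$ and $|I_i(t)|\leq2\rho^{-2}$.
\end{claim}

Put $p=p_i/\rho$, $q=q_i/\rho$ and $a=a_i/\rho^2$, so that $a'=pq'$. Consider the complex function
$$\Psi=(1-p+pe^{2\pi\ii q})\,e^{-2\pi\ii a}.$$
It satisfies $\Psi(0)=1$ and
$$\Psi'=e^{-2\pi\ii a}(e^{2\pi\ii q}-1)\big(p'+2\pi\ii\,p(1-p)q'\big).$$
Since $|e^{2\pi\ii q}-1|\leq\min\{2,4\pi|q(1-q)|\}$, we obtain
$$|\Psi'|\leq4\pi\rho^{-3}\big(|q_i(\rho-q_i)|\,|p_i'|+|p_i(\rho-p_i)|\,|q_i'|\big).$$
The right-hand side vanishes on $\Gamma$, and on the rest of $[0,\tau]$ it is at most $4\pi\rho^{-3}(\sqrt H+\rho-r)$. By Claim \ref{cl1} and the Cauchy--Schwarz inequality, $|\Psi-1|\leq8\pi\eta^2\rho^{-3}$ on $[0,\tau]$.

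On $C_1$ we have $|p|\leq\eta/\rho$, and hence $|e^{-2\pi\ii a}-1|\leq c\eta\rho^{-3}$. So $a$ lies within $c\eta\rho^{-3}$ of a nearest integer $I_i$, and $|I_i|\leq\rho^{-2}+1/2$. Moreover $|Y_i-a|\leq r^{-2}-\rho^{-2}\leq c\eta\rho^{-3}$. This gives Claim \ref{cl2}.

\begin{claim}\label{cl3}
On $C_1$ we have $(\sigma,I_1,\dots,I_5)\in\mathcal R$, and $I_1$ is constant.
\end{claim}

From $H\leq\eta^2$, Claim \ref{cl2} and the mean value theorem, we get
$$|P(\sigma,I_1,\dots,I_\nu)|\leq c\eta\rho^{-2D-1}<1,\qquad|I_1-\rho(I_1I_0^2+1)|\leq c\eta\rho^{-7}.$$
The value of $P$ is an integer, so it is zero. This proves the first assertion, and in particular $I_1\geq2$. Dividing the second inequality by $\rho I_1$, we find
\begin{equation}\label{eq7}
\Big|\frac1\rho-I_0^2-\frac1{I_1}\Big|\leq c\eta\rho^{-8}<\frac{\rho^4}8.
\end{equation}
If $I\neq\tilde I$ are integers in $[2,2\rho^{-2}]$, then $\rho^4/4\leq|1/I-1/\tilde I|\leq1/2$. So the distance of $1/I-1/\tilde I$ from $\ZZ$ is at least $\rho^4/4$. By \eqref{eq7}, $I_1$ cannot take both values, and Claim \ref{cl3} follows.

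\smallskip
Let $k$ be the value of $I_1$, and write $j,\Pi,n,\epsilon,Q$ for $j_k,\Pi_k,n_k,\epsilon_k,Q_k$. On $C_1$ we have $Q^2=I_2\leq2\rho^{-2}$, so $\rho\leq2/Q$. By Claim \ref{cl1} and \eqref{eq6},
$$\int_{C_1}\big[(Y_2t-Y_3)^2+(Y_2\mu-Y_4)^2+(Y_2\theta-Y_5)^2\big]dt\leq4\cdot10^5\leq Q.$$
Remove from $C_1$ the times at which this integrand exceeds $Q^2$, and the times within $2/Q$ of a multiple of $1/n$. Call the remaining set $C_2$. By \eqref{eq5},
\begin{equation}\label{eq8}
|C\setminus C_2|\leq\frac2Q+\frac1Q+\frac{4n}Q\leq\epsilon\leq\frac12.
\end{equation}
So $C_2\neq\emptyset$. On $C_2$, Claim \ref{cl2} gives
$$\Big|t-\frac{I_3}{Q^2}\Big|\leq\frac2Q,\qquad\Big|\mu-\frac{I_4}{Q^2}\Big|\leq\frac2Q,\qquad\Big|\theta_S-\frac{I_5}{Q^2}\Big|\leq\frac2Q.$$
The first inequality and (ii) show that $(w,\ell)=(w_\Pi,c_\Pi)$ on $C_2$. The second and (iii) show that $\mu\leq2\epsilon$ on $C_2$. The third and (iv) give $|\theta_S-\theta_F|\leq3/Q$ for some $F$ containing $j$. Then $j\in S$ by \eqref{eq3}, and so $\Pi\in E_S$.

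Let $\tau_1=\sup C_2$. Then $|[0,\tau_1]\setminus C|=\mu(\tau_1)\leq2\epsilon$. Together with \eqref{eq8}, this proves (a) and (b).
\end{proof}

Conversely, every plan in the list can be carried out.

\begin{prop}\label{propcomp}
Let $\theta=\theta_S$, let $\Pi\in E_S$ have tolerance $\epsilon$, and let $\delta(w,w_\Pi)\leq\epsilon/2$. Then there are $\rho\in(0,\epsilon]$ and a schedule such that
\begin{gather}
B(t)=(t/2)^\kappa\ \mbox{on}\ [0,2\rho],\qquad-6\cdot10^{-5}\rho^\kappa\leq B'\leq0\ \mbox{a.e. on}\ [2\rho,1],\label{eq9}\\
\int_0^1\ell\,dt\leq\int_0^1c_\Pi\,dt+3\epsilon,\qquad r,\,\mu,\,|p_i|,\,|q_i|,\,|a_i|\leq\epsilon\ \mbox{on}\ T.\label{eq10}
\end{gather}
\end{prop}

\begin{proof}
Choose $k$ with $\Pi_k=\Pi$ and $j_k\in S$. Put $b_0=Q_k^2$ and $b_3=\lfloor b_0\theta\rfloor$. Condition (iv) holds with $F$ a long initial segment of $S$. For each pair of integers $0\leq b_1<b_0$ and $0\leq b_2\leq\epsilon b_0$, fix an integer zero
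$$X(b_1,b_2)=(k,b_0,b_1,b_2,b_3,X_6,\dots,X_\nu)$$
of $P(\sigma,\cdot)$, where $\sigma$ is the letter of $\Pi$ at time $b_1/b_0$. Having fixed these finitely many vectors, take a large integer $l$ and put $\rho=(l^2+1/k)^{-1}$.

We use growth on $[0,2\rho]$ and never again. Afterwards $r=\rho$. One circuit of $(p_i,q_i)$ along the boundary of the square $[0,\rho]^2$, starting at the origin, takes time $4\rho$ and has $H=0$. It changes $Y_i$ by $1$ or $-1$, according to its orientation. We first make $l$ circuits to set $Y_0=l$.

We then treat the intervals $[b_1/b_0,(b_1+1)/b_0)$ in turn; the plan is constant on each of them. Let $b_2=\lfloor b_0\mu(b_1/b_0)\rfloor$, and make the circuits needed to set $(Y_1,\dots,Y_\nu)=X(b_1,b_2)$. In the rest of the interval, test with price $c_\Pi(t)$ when $w(t)=w_\Pi(t)$, and wait otherwise.

Growth and moves take a total time of at most $(4l+c')\rho$, with $c'$ independent of $l$. For large $l$ this is less than $\min\{\epsilon/2,1/b_0\}$. Waiting takes at most $\epsilon/2$. By induction, $\mu\leq\epsilon$ throughout, so $b_2$ stays in the allowed range and the schedule is well defined. For large $l$ it satisfies \eqref{eq10}.

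In the tests all $p_i$ vanish, $P$ vanishes and $k=\rho(kl^2+1)$. Hence $H=0$ on all of $T$. Also $|b_0t-b_1|\leq1$, $|b_0\mu-b_2|\leq2$ and $|b_0\theta-b_3|\leq1$. So $R\leq6\cdot10^{-5}\rho^\kappa$, which gives \eqref{eq9}.
\end{proof}

Given $G:\WW\rightarrow[0,1]$, we say that a plan $\Pi$ with tolerance $\epsilon$ is ``$G$-safe'' if
$$G(\tilde w)<\int_0^1c_\Pi\,dt-9\epsilon\quad\mbox{whenever}\quad\delta(\tilde w,w_\Pi)\leq3\epsilon.$$

\begin{prop}\label{propsafe}
Let $G:\WW\rightarrow[0,1]$ be upper semicontinuous and satisfy $(T_1)$. Let $E_S$ be the set of all $G$-safe plans, let $\theta=\theta_S$ and let $w\in\WW$. Then
\begin{itemize}
\item[(a)] every schedule satisfies $\int_0^1\ell\,dt+3|Z(B)|\geq G(w)$;
\item[(b)] for every $\gamma\in(0,1/11]$, there is a schedule which satisfies \eqref{eq9} for some $\rho\in(0,\gamma]$, keeps $r,\mu,|p_i|,|q_i|,|a_i|$ at most $\gamma$, and has $\int_0^1\ell\,dt\leq G(w)+14\gamma$.
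\end{itemize}
\end{prop}

\begin{proof}
$(a)$ This is clear if $Z(B)=T$. Otherwise, let $\tau^*=\sup(T\setminus Z(B))$, so that $|Z(B)|\geq1-\tau^*$. By continuity, it is enough to prove that
$$\Lambda(\tau):=\int_0^\tau\ell\,dt+3(1-\tau)\geq G(w)\quad\mbox{for all}\ \tau\in T\setminus Z(B).$$
Let $C$ be as in Proposition \ref{propsound}. If $|C|\leq1/2$, then $\Lambda(\tau)\geq3/2$. If $|C|>1/2$, that proposition provides a safe plan $\Pi$ and a time $\tau_1$ with
$$\Lambda(\tau)\geq\int_0^{\tau_1}c_\Pi\,dt-6\epsilon+3(1-\tau_1-\epsilon)\geq\int_0^1c_\Pi\,dt-9\epsilon+(1-\tau_1).$$
Let $\tilde w$ equal $w$ on $[0,\tau_1]$ and $w_\Pi$ afterwards. Then $\delta(\tilde w,w_\Pi)\leq3\epsilon$. Safety and $(T_1)$ give $\Lambda(\tau)\geq G(\tilde w)+(1-\tau_1)\geq G(w)$.

$(b)$ Choose a rational $\epsilon\in(0,\gamma]$ such that $G<G(w)+\gamma$ on the ball of radius $4\epsilon$ about $w$. On a fine enough uniform grid, there is a plan with tolerance $\epsilon$ such that
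$$\delta(w,w_\Pi)\leq\epsilon/2,\qquad G(w)+10\gamma\leq\int_0^1c_\Pi\,dt\leq G(w)+11\gamma.$$
This plan is $G$-safe, and Proposition \ref{propcomp} applies.
\end{proof}

\section{Description of the relaxed costs}

The term $|Z(B)|$ in Proposition \ref{propsafe} does not change when $B$ is multiplied by a small positive number. We now reproduce its effect with a contact force. Let
$$K_0=\{(\zeta,s,h)\in\RR^3:|\zeta|\leq h,\ s\geq0,\ s^2\leq h\}.$$
Given a Lipschitz function $B$ and a measurable map $\chi:T\rightarrow\{-1,1\}$, consider
\begin{equation}\label{eq11}
(\zeta,s,h)'=(2\chi,B',-3)-\xi,\qquad\xi\in N_{K_0}(\zeta,s,h),\qquad(\zeta,s,h)(0)=0.
\end{equation}

\begin{prop}\label{propforce}
\begin{itemize}
\item[(a)] For all $B$ and $\chi$, we have $\int_0^1|\xi|^2dt\geq9+4|Z(B)|$.
\item[(b)] If $B$ satisfies \eqref{eq9} with $0<\rho\leq1/2$, then $\chi$ can be chosen so that $|\xi|\leq3+2\rho^\kappa$ a.e. and $|\zeta|,s,h\leq\rho^\kappa$ on $T$.
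\end{itemize}
\end{prop}

\begin{proof}
$(a)$ The inequalities defining $K_0$ satisfy Slater's condition. Hence
$$\xi=\lambda_1(1,0,-1)+\lambda_2(-1,0,-1)+\lambda_3(0,-1,0)+\lambda_4(0,2s,-1),$$
where the $\lambda_i$ are nonnegative and vanish for inactive constraints.

Suppose that $s(\tau)>0$, and let $\tau'$ be the last zero of $s$ before $\tau$. On $(\tau',\tau)$ we have $\xi_2\geq0$, so $B(\tau)-B(\tau')\geq s(\tau)>0$. Thus $s=0$ on $Z(B)$.

Since $\xi_3=-3-h'$ and $h(1)\geq0$,
$$\int_0^1|\xi|^2dt\geq9+\int_0^1\big(\xi_1^2+(h')^2\big)dt.$$
On $\{h=0\}$ we have $\zeta=0$. So almost everywhere on this set, $\zeta'=0$ and $\xi_1^2=4$. On $\{s=0,\,h>0\}$ we have $\lambda_4=0$ and $\lambda_1\lambda_2=0$. There $h'=|\xi_1|-3$, and so $\xi_1^2+(h')^2\geq9/2$. Hence the last integrand is at least $4$ almost everywhere on $Z(B)$.

$(b)$ Note that $|B'|\leq1$. Define $s$ and $\lambda$ by
$$s'=\frac{B'-6s}{1+4s^2},\quad s(0)=0,\qquad\lambda=\frac{3+2sB'}{1+4s^2}.$$
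Then $s'=B'-2\lambda s$ and $(s^2)'=\lambda-3$. As long as $|s|\leq1/2$, we have $0\leq\lambda\leq4$. So the exponential in
$$s(t)=\int_0^t\exp\Big(-2\int_\tau^t\lambda\Big)B'(\tau)\,d\tau$$
lies in $[e^{-8},1]$. Since $e^{-8}>6\cdot10^{-5}$, it follows from \eqref{eq9} that $0<s(t)\leq\rho^\kappa<1/2$ for $t>0$. By continuation, this holds on all of $(0,1]$.

Put $h=s^2$. On each interval $[2^{-i-1},2^{-i}]$, the function $h$ has a positive minimum. Let $\chi$ alternate there, with mean zero, so fast that $\zeta(t)=2\int_0^t\chi$ satisfies $|\zeta|\leq h$. Then $(\zeta,s,h)$ is the solution of \eqref{eq11}, with $\xi=\lambda(0,2s,-1)$. Finally,
$$|\xi|=\frac{3+2sB'}{\sqrt{1+4s^2}}\leq3+2\rho^\kappa.\qedhere$$
\end{proof}

We can now write down the universal problem. Let $V$ be the set of pairs consisting of an action and a sign $\chi$, and let $U=W\times V$. Denote the price of $u\in U$ by $\ell_u$.

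For each $u\in U$, the derivative $B'$ is a polynomial in the variables \eqref{eq4}. Let $\Delta$ be the largest of the degrees of these polynomials. Let $z$ be the vector of all monomials of degree at most $\Delta$ in the variables \eqref{eq4}, including the constant $1$. For fixed $u$, these variables follow an affine vector field. Hence $z'$ is a linear function of $z$. So are $B'$ and the constants $w$, $2\chi$ and $-3$.

Put $x=(y,z,\zeta,s,h)\in\RR^N$ and $K=\RR^{N-3}\times K_0$. The equation $y'=w$, the equation for $z$ and \eqref{eq11} together take the form $-x'\in N_K(x)+M_ux$, with rational matrices $M_u$. The initial state $x_0(\theta)\in K$ has as its entries zeros and powers of $\theta$. For $\theta\in[0,1/3]$ we consider
\begin{equation}\tag{$P_\theta$}
\left\{\begin{array}{l}
\displaystyle J(x,u)=\int_0^1\big(\ell_{u(t)}-9+|x'(t)+M_{u(t)}x(t)|^2\big)dt\rightarrow\inf=m(\theta),\\[2mm]
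-x'(t)\in N_K(x(t))+M_{u(t)}x(t)\ \mbox{for almost all}\ t\in T,\\[1mm]
x(0)=x_0(\theta),\quad u(t)\in U.
\end{array}\right\}
\end{equation}
This problem satisfies $H(K),H(U),H(f),H(L)$, and its cost is $\int_0^1(\ell-9+|\xi|^2)dt$, with $\xi$ as in \eqref{eq11}. If we identify $U$ with a set of coordinate unit vectors, then the dynamics are linear in $u$ and satisfy all the hypotheses of \cite{PRR}. The only departure from that paper is the term $|\xi|^2$.

Let $\hat z_\theta(t)$ be the value of $z$ when all the variables \eqref{eq4} other than $t$ and $\theta$ are zero.

\begin{theorem}\label{thuniv}
Let $G:\WW\rightarrow[0,1]$ be upper semicontinuous and satisfy $(T_1)$. Let $\theta=\theta_S$, where $S$ is any set for which $E_S$ is the set of all $G$-safe plans. Then problem $(P_\theta)$ has the following properties:
\begin{itemize}
\item[(a)] $\Jred(w)=G(w)$ for all $w\in\WW$;
\item[(b)] for all $y\in\YY$,
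$$J_r(y)=\inf\Big\{\liminf_{n\rightarrow\infty}J(x_n,u_n):x_n\rightarrow(y,\hat z_\theta,0,0,0)\ \mbox{in}\ C(T,\RR^N)\Big\},$$
where the $(x_n,u_n)$ are state-control pairs of $(P_\theta)$.
\end{itemize}
\end{theorem}

\begin{proof}
$(a)$ By Propositions \ref{propforce}(a) and \ref{propsafe}(a), every control satisfies
$$J(w,v)\geq\int_0^1\ell\,dt+4|Z(B)|\geq G(w).$$
Given $w$ and $\gamma\in(0,1/11]$, take the schedule from Proposition \ref{propsafe}(b) and the signs from Proposition \ref{propforce}(b). For the resulting $v$,
\begin{equation}\label{eq12}
J(w,v)\leq G(w)+14\gamma+(3+2\gamma)^2-9\leq G(w)+30\gamma.
\end{equation}
Letting $\gamma\rightarrow0$, we obtain $\Jred(w)=G(w)$.

$(b)$ The first block of $x_n$ is $y_{w_n}$, so the infimum is at least $J_r(y)$. For the opposite inequality, choose $w_n$ with $y_{w_n}\rightarrow y$ and $G(w_n)\rightarrow J_r(y)$, and apply the construction in (a) with $\gamma_n\rightarrow0$. The variables $r,\mu,p_i,q_i,a_i,\zeta,s,h$ tend to zero uniformly, so $x_n\rightarrow(y,\hat z_\theta,0,0,0)$. By \eqref{eq12}, $\limsup_nJ(x_n,u_n)\leq J_r(y)$.
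\end{proof}

So the necessary conditions of Proposition \ref{propnec} are the only ones.

\begin{theorem}\label{thchar}
Fix a nonempty finite set $W\subseteq\QQ^d$, and consider all problems \eqref{eq1}, in all dimensions, which satisfy $H(K),H(U),H(f),H(L)$ with this $W$.
\begin{itemize}
\item[(a)] A functional $G:\WW\rightarrow\RR$ is the reduced cost of such a problem if and only if it is upper semicontinuous and satisfies $(T_M)$ for some $M$.
\item[(b)] A continuous functional $\Phi:\YY\rightarrow\RR$ is the relaxed cost of such a problem if and only if it satisfies $(T_M)$ for some $M$. This includes every $\Phi$ which is Lipschitz for the uniform norm.
\item[(c)] In both cases the problem can be taken to be $(P_\theta)$, with $J$ replaced by $\alpha+MJ$, for some $\theta\in[0,1/3]$ and $\alpha\in\RR$.
\item[(d)] Every nonempty closed set $\mathcal C\subseteq\YY$ is the set of limits of $y_{w_n}$ along the minimizing sequences of some $(P_\theta)$.
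\end{itemize}
\end{theorem}

\begin{proof}
The conditions in (a) and (b) are necessary by Proposition \ref{propnec}. If $G$ satisfies those in (a), put $\alpha=\inf G$ and apply Theorem \ref{thuniv} to $(G-\alpha)/M$.

If $\Phi$ is continuous and satisfies $(T_M)$, then so does $G(w)=\Phi(y_w)$. The problem with reduced cost $G$ has relaxed cost $\Phi$, because the curves $y_w$ are dense in $\YY$. Two curves of $\YY$ which agree on $[0,\tau]$ are at distance at most $(1-\tau)\,{\rm diam}\,W$. So Lipschitz functionals satisfy the tail condition. This proves (a), (b) and (c).

For (d), take $\Phi={\rm dist}(\cdot,\mathcal C)$, whose set of minimizers is $\mathcal C$.
\end{proof}

\begin{remark}
For example, let $W=\{-1,1\}$ and $\Phi(y)=\|y\|_\infty$. If $y_1,y_2\in\YY$ are nonzero and have disjoint supports, then
$$\Phi(y_1+y_2)+\Phi(0)<\Phi(y_1)+\Phi(y_2),$$
whereas an integral functional gives equality. By Theorem \ref{thuniv}(b), the lower semicontinuous envelope of the corresponding $J$ is not of the form $\int_0^1\hat L(t,x,x')\,dt$ for any integrand $\hat L$.
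\end{remark}

\section{The optimal values}

Theorem \ref{thchar} uses a real parameter. One might still hope for an effective relaxation method, possibly of a new kind, for problems with rational data. Every admissible relaxation has the same value as the original problem, so this hope can be tested on the values alone.

\begin{theorem}\label{thval}
\begin{itemize}
\item[(a)] A number in $[0,1]$ equals $m(\theta)$ for some rational $\theta\in[0,1/3]$ if and only if it is upper semicomputable. One can always take $\theta=4^{-j}$ with $j\in\NN$.
\item[(b)] There is $j$ such that $m(4^{-j})$ is not computable, and is not the supremum of any computable sequence of rational numbers.
\item[(c)] No algorithm computes from $j$ a rational number at distance less than $1/2$ from $m(4^{-j})$.
\end{itemize}
\end{theorem}

\begin{proof}
$(a)$ Let $m\in[0,1]$ be upper semicomputable, and let $G\equiv m$. The $G$-safe plans are those for which the rational number $\int_0^1c_\Pi\,dt-9\epsilon$ exceeds $m$. They form a c.e.\ set $E_j$. Theorem \ref{thuniv} with $S=\{j\}$ gives $m(4^{-j})=m$.

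Conversely, let $\theta$ be rational. By Proposition \ref{propnec}, $m(\theta)$ is the infimum of $J$ over the step controls with rational switching times. So it is enough to compute the cost of such a control to any accuracy. For $\lambda>0$, let
$$-x_\lambda'=\xi_\lambda+M_ux_\lambda,\qquad\xi_\lambda=\lambda^{-1}(x_\lambda-{\rm proj}_Kx_\lambda),\qquad x_\lambda(0)=x_0(\theta).$$
The projection is $1$-Lipschitz, and it is computable by quantifier elimination over the reals. So for rational $\lambda$, Euler's method computes $x_\lambda$ with a known error.

Since $\xi_\lambda\in N_K({\rm proj}_Kx_\lambda)$ and $\xi=-x'-M_ux\in N_K(x)$, monotonicity gives
$$(\xi_\lambda-\xi,x_\lambda-x)\geq\lambda(\xi_\lambda-\xi,\xi_\lambda)\geq-\lambda|\xi|^2/4.$$
By Gronwall's inequality, $\|x_\lambda-x\|_\infty\leq c\sqrt\lambda$ with an explicit constant $c$. Thus $x$ can be computed uniformly, and its Lipschitz constant has an explicit bound. By \eqref{eq2},
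$$\int_0^1|\xi|^2dt=\int_0^1|M_ux|^2dt+\int_0^1(M_ux,dx),$$
and the Riemann--Stieltjes sums for these integrals converge at a known rate.

$(b)$ Apply (a) to a number which is upper semicomputable but not computable. Lower bounds with supremum $m(4^{-j})$, combined with the upper bounds, would compute it.

$(c)$ Given a Turing machine, let $m=0$ if it halts and $m=1$ otherwise. From the machine we can write down an algorithm which lists the safe plans for $G\equiv m$. It lists those with $\int_0^1c_\Pi\,dt-9\epsilon>1$ and, once the machine has halted, also those with $\int_0^1c_\Pi\,dt-9\epsilon>0$. If $j$ is its number, then $m(4^{-j})=m$. An approximation with error less than $1/2$ would decide the halting problem.
\end{proof}

In particular, for the problem in (b) no algorithmically generated sequence of linear or semidefinite programs with rational data gives lower bounds converging to the value. Nor does any numerical method converge to this value with a computable error bound.

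\begin{remark}
The dependence of the cost on the velocity is essential. Keep the dynamics of $(P_\theta)$, with $\theta$ rational, and identify $U$ with a set of unit vectors. Monotonicity, integration by parts and Gronwall's inequality give $\|x-\tilde x\|_\infty^2\leq c\|u-\tilde u\|_w$ for any two state-control pairs. If $L$ is a rational polynomial in $(t,x,u)$, then $J$ is therefore H\"older continuous in the weak norm, with an explicit constant. Its infimum can then be computed by searching a finite net of step controls.
\end{remark}

\section{Linear complementarity systems}

We finally turn to differential variational inequalities in the wider sense of Pang \& Stewart \cite{PS}. The simplest are the linear complementarity systems, whose optimal control is studied by Vieira, Brogliato \& Prieur \cite{VBP}. We consider
\begin{equation}\label{eq13}
\left\{\begin{array}{l}
x_N(1)\rightarrow\inf,\\[1mm]
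x'=F_1(x,u,\lambda),\quad0\leq\lambda\perp F_2(x,u,\lambda)\geq0\quad\mbox{a.e. on}\ T,\\[1mm]
x(0)=x_0(\theta),\quad u(t)\in\Sigma,
\end{array}\right\}
\end{equation}
where $F_1$ and $F_2$ are affine maps, $x_N$ is the last coordinate of the state, and $\Sigma$ is the standard simplex whose vertices are indexed by the set $U=W\times V$ of Section 4. Here the cost is linear and does not involve the velocity, and the control set is convex.

\begin{theorem}\label{thlcs}
There are affine maps $F_1,F_2$ and a polynomial curve $x_0(\cdot)$, all with rational coefficients, such that
\begin{itemize}
\item[(a)] for every $\theta\in[0,1/3]$ and every measurable $u:T\rightarrow\Sigma$, system \eqref{eq13} has exactly one absolutely continuous state trajectory;
\item[(b)] if $G$ and $\theta$ are as in Theorem \ref{thuniv}, then for every $w\in\WW$ the infimum of $x_N(1)$ over the vertex-valued controls $(w,v)$ is $G(w)$, and the value of \eqref{eq13} is $\inf G$;
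\item[(c)] every upper semicomputable number in $[0,1]$ is the value of \eqref{eq13} for some rational $\theta$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\omega=(y,z,B)$, with $z$ as in Section 4. For $i\in U$ we have $\omega'=g_i(\omega)$, where $g_i$ is linear with rational coefficients. Choose an integer $b$ which bounds all the components of all the $g_i$ along all trajectories with $\theta\in[0,1/3]$. For $u\in\Sigma$, define componentwise
$$g(\omega,u)=\sum_{i\in U}\max\big\{-bu_i,\min\{g_i(\omega),bu_i\}\big\}.$$
This map is Lipschitz. For vertex-valued controls, the equation $\omega'=g(\omega,u)$ has the same solutions as before.

Put $\varphi(u)=1-\max_iu_i$. Let $\hat u$ be the vertex corresponding to the first maximal coordinate of $u$, so that $|u-\hat u|\leq2\varphi(u)$. Let $\hat B$ be the balance for the control $\hat u(\cdot)=(\hat w,\hat v)$. By Gronwall's inequality, there is an integer $b'$, independent of $u$ and $\theta$, such that
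$$|B(t)-\hat B(t)|\leq b'\int_0^t\varphi(u)\,d\tau\quad\mbox{for all}\ t\in T.$$

Extend the price $\ell$ and the sign $\chi$ linearly to $\Sigma$. Add three state variables $\psi,\zeta,x_N$, starting at $0$, and put $s=B-\psi$. Consider the system
\begin{gather*}
\omega'=g(\omega,u),\qquad\psi'=b'\varphi(u),\qquad\zeta'=\chi(u)+\lambda_1-\lambda_2,\\
0\leq\lambda_1\perp s^++\zeta\geq0,\qquad0\leq\lambda_2\perp s^+-\zeta\geq0,\\
x_N'=\ell(u)+3|\lambda_1-\lambda_2|+9\varphi(u).
\end{gather*}
All the nonlinear functions here are obtained by finitely many affine operations and positive parts. The relation $\lambda=\alpha^+$ is equivalent to $0\leq\lambda\perp\lambda-\alpha\geq0$. Introducing one more multiplier for each positive part, we obtain a system of the form \eqref{eq13}.

$(a)$ The functions $\omega$ and $\psi$ are determined by a Lipschitz differential equation. The conditions on $\zeta$ say that $-\zeta'\in N_{[-s^+,s^+]}(\zeta)-\chi(u)$, and Theorem \ref{thex} gives exactly one solution. This determines $\lambda_1-\lambda_2$ almost everywhere, and hence $x_N$.

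$(b)$ We have $s\leq\hat B$, and $\hat B\leq0$ on $Z(\hat B)$. So $\zeta=0$ on $Z(\hat B)$, and almost everywhere on this set
$$|\lambda_1-\lambda_2|=|\chi(u)|\geq1-2\varphi(u).$$
Moreover $\ell(u)\geq\ell(\hat u)-3\varphi(u)$. By Proposition \ref{propsafe}(a),
$$x_N(1)\geq\int_0^1\ell(\hat u)\,dt+3|Z(\hat B)|\geq G(\hat w).$$

Conversely, given $w$ and $\gamma$, take the schedule from Proposition \ref{propsafe}(b). Then $\psi=0$, and $s=B>0$ on $(0,1]$ by \eqref{eq9}. As in the proof of Proposition \ref{propforce}(b), choose the signs so that $|\int_0^t\chi|\leq B(t)$ on $T$. Then we may take $\lambda_1=\lambda_2=0$, and $x_N(1)\leq G(w)+14\gamma$. Both assertions of (b) follow.

$(c)$ Take a constant $G$, as in the proof of Theorem \ref{thval}(a).
\end{proof}

\end{document}
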